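# Last-Iterate Convergence of the Exponential Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential method of multipliers and the modified barrier method are classical algorithms for convex programming. Their multipliers are known to converge, but for general nonlinear programs the primal guarantees concern only averages of the iterates. We determine whether averaging is needed. For real-analytic convex data, the iterates themselves converge to the lexicographic center of the solution set, without uniqueness, strict complementarity or second-order assumptions. For $C^\infty$ data they can fail: we give a program with two variables and three linear constraints in which every iterate violates a constraint by $1/4$. The convergence proof reads each iteration as the saddle-point step of a robust entropy-regularized decision problem, and applies this reading at every scale of the multipliers. It also gives convergence of the full dual sequence of the entropic proximal point method for every differentiable convex objective.

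## 1 Introduction

This paper concerns the primal iterates of nonquadratic multiplier methods on degenerate convex programs. We ask whether the points that these methods compute become feasible and optimal.

The exponential method of multipliers [13] minimizes the objective plus a weighted sum of exponentials of the constraints, and then multiplies each weight by its exponential. Tseng and Bertsekas [20] proved that the weights converge to a Lagrange multiplier and that *averages* of the primal iterates approach the solution set. The obstacle to removing the average is that a weight may tend to zero while increasing by a fixed factor infinitely often. Each such increase is a constraint violation of fixed size that the usual potential functions do not detect. As far as we know, it has remained open whether this can happen in nonlinear convex programming, both for this method and for Polyak's modified barrier method [15].

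Our approach comes from robust entropy-regularized Markov decision processes (MDP). Mai and Jaillet [14, Theorem 3.2] solve a regularized max-min problem by exchanging the two players. The adversary minimizes a sum of exponentials, the policy is the resulting softmax, and a first-order argument shows that the adversary's choice is a best response to that policy. A multiplier iteration has the same form. In the policy reading only the *ratios* of the weights matter. We can therefore discard the largest weights, normalize the others into a new policy, and ask for a best response to it, however small those weights are.

We make three contributions. First, we prove that best responses to such multiplicatively updated policies converge in value, for a class of functions that includes all analytic convex functions and their finite maxima (Theorem 3.1). Second, we deduce last-iterate convergence for a family of multiplier methods that contains the exponential and modified barrier methods, and we identify the limit (Theorem 3.2). Third, we show that every method in the family can fail for $C^\infty$ data (Theorem 3.3).

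**Related work:** Convergence of averaged primal iterates is proved in [20, 12, 16], and ergodic rates are given in [21]. Non-ergodic guarantees are available under second-order conditions [15], or for different algorithms that rescale or change the proximal term [3, 19]. The closest results concern linear programs. Powell [17] proved that the modified barrier iterates converge in that case. Cruz Neto et al. [8] proved convergence of the dual sequence of a family of Bregman proximal methods for linear programs. For nonlinear objectives, Iusem and Monteiro [10] obtained convergence of the averaged dual sequence.

The lexicographic center is known as the limit of the exponential *penalty path* [7, 2, 6]; see also [1]. That path consists of minimizers of a fixed one-parameter family of functions, whereas a multiplier iterate depends on the whole history. Our regularity condition and the idea of Lemma A.1 come from parametric programming [4] and from Champion's tubularity [6]. Our counterexample is in the spirit of the ill-behaved smooth convex examples of [9, 5].

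Section 2 states the problem and Section 3 the results. Section 4 gives applications, Section 5 describes the admissible data, and Section 6 concludes. Complete proofs are in the supplementary material. For a vector $y$, we write $y^\downarrow$ for its rearrangement in nonincreasing order.

## 2 Problem description

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and let $X\subseteq\mathbb R^n$ be closed and convex. Consider

$$f^*=\min\{f(x):\ x\in X,\ g_j(x)\le0,\ j=1,\dots,m\}.\tag{P}$$

We make the usual standing assumptions on (P). Its solution set is nonempty and bounded, and there is a Lagrange multiplier, that is, a vector $\mu^*\ge0$ with $\inf_X(f+\langle\mu^*,g\rangle)=f^*$. Slater's condition guarantees the latter.

Fix $\sigma\in[0,1]$. On the domain $\{t:\sigma t<1\}$ define

$$\omega(t)=\begin{cases}e^t,&\sigma=0,\\(1-\sigma t)^{-1/\sigma},&\sigma>0,\end{cases}\qquad\Psi(t)=\int_0^t\omega,$$

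and put $\Psi=+\infty$ elsewhere. Given $\mu^0>0$ and any penalty parameters $c_k\ge\underline c>0$, the method computes

$$x^{k+1}\in\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{c_k}\sum_j\mu_j^k\,\Psi\big(c_kg_j(x)\big)\Big\},\qquad\mu_j^{k+1}=\mu_j^k\,\omega\big(c_kg_j(x^{k+1})\big).\tag{1}$$

The value $\sigma=0$ gives the exponential method. The values $\sigma=1$ and $\sigma=1/2$ give the modified logarithmic and modified inverse barrier methods.

A *center* of (P) is a solution $x^*$ for which $g(x^*)^\downarrow$ is lexicographically smallest among all solutions. It maximizes the smallest slack, then the second smallest, and so on. Centers exist by compactness.

Following [4], a convex function $h:\mathbb R^n\to\mathbb R$ is *weakly analytic* if, whenever it is constant on a nondegenerate segment, it is constant on the line containing that segment. It is then invariant under all translations parallel to that line [18, Section 8]. We call a function *tame* if it is the maximum of finitely many weakly analytic convex functions. A set is *tame* if it has the form $\{h\le0\}$ with $h$ tame. In particular, $\mathbb R^n$ is tame.

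## 3 Convergence Properties

We first study best responses to multiplicatively updated weights. We then specialize to (1) and show that a regularity assumption is necessary.

### 3.1 Best Responses to Soft Policies

**Theorem 3.1 (best responses).** *Let $g_1,\dots,g_m$ and $X$ be tame. Suppose that $x^*$ minimizes $g(x)^\downarrow$ lexicographically over $X$, and that $g(x^*)\le0$. Let $x^k\in X$, $\mu^k>0$, $y^k\in\mathbb R^m$ and $c_k\ge\underline c>0$ satisfy*

1. *$x^k$ minimizes $\langle\mu^k,g(\cdot)\rangle$ over $X$;*
2. *$\mu_j^{k+1}=\mu_j^k\,\omega(c_ky_j^{k+1})$ for every $j$;*
3. *$y^k-g(x^k)\to0$.*

*Then $g(x^k)\to g(x^*)$.*

The proof is in Section A.2. The sequence $x^k$ is not assumed bounded, and the errors in condition 3 need not be summable.

The argument is an induction on the rank of the weights. At stage $r$ we delete the $r-1$ largest weights and normalize the rest into a policy $\pi^k$. Tameness makes $x^k$ an asymptotic best response to $\pi^k$, among the points that do not worsen the deleted functions. The value of this best response is asymptotically nondecreasing, and it can stall only at the saddle value of one of finitely many subgames. It must therefore converge, even though we have no rate for the errors inherited from earlier stages. The ranking may change infinitely often, and the steps at which it changes need a separate estimate.

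### 3.2 Multiplier Methods

**Theorem 3.2 (last-iterate convergence).** *Let $f,g_1,\dots,g_m$ and $X$ be tame, and let $x^*$ be a center of (P). For every $\sigma\in[0,1]$, iteration (1) is well defined, and every sequence it generates satisfies*

$$f(x^k)\to f^*,\qquad g(x^k)\to g(x^*).$$

*The sequence $x^k$ is bounded and all its cluster points are centers. If $X=\mathbb R^n$ and $f,g_1,\dots,g_m$ are weakly analytic, the center is unique and $x^k\to x^*$.*

The proof is in Section A.3. It treats $f-f^*$ as one more constraint, whose weight is frozen at 1. Freezing that weight is an error of the kind allowed by condition 3. The limit does not depend on $\mu^0$, on the penalty parameters or on $\sigma$.

### 3.3 Failure for Smooth Data

**Theorem 3.3 (smooth counterexample).** *Let $\sigma\in[0,1]$, $X=\mathbb R^2$, $c_k=1$, and*

$$g_1(x)=-x_1,\qquad g_2(x)=\frac{2x_2-1}4,\qquad g_3(x)=\frac{-2x_2-1}4.$$

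*There are a convex $f\in C^\infty(\mathbb R^2)$ and positive initial weights with the following properties. Problem (P) satisfies Slater's condition and has solution set $\{0\}\times[-\frac12,\frac12]$. The iterates of (1) are uniquely determined and bounded, and $\max_jg_j(x^k)=1/4$ for every $k$. Their cluster points are the infeasible points $(0,\pm1)$.*

The function is given explicitly in Section A.4. The weight of $g_1$ decays like $e^{-\sqrt k}$ and moves the iterates along a winding valley of $f$. The other two constraints are strictly satisfied on average. Their weights therefore decay geometrically, and are too small to pull the iterates out of the valley.

## 4 Applications

**Robust Decisions with KL Penalties.** Consider one state of an $(s)$-rectangular robust MDP with a fixed continuation value. The payoff $z_a(q)$ of action $a$ is affine in the transition probabilities $q\in\mathcal Q$. The greedy step with a Kullback–Leibler (KL) penalty, as in [14, Section 4], is

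$$\pi^{k+1}=\operatorname*{argmax}_\pi\Big\{\min_{q\in\mathcal Q}\langle\pi,z(q)\rangle-\eta_k\mathrm{KL}(\pi\|\pi^k)\Big\}.$$

It is computed by choosing $q^{k+1}$ to minimize $\sum_a\pi_a^ke^{z_a(q)/\eta_k}$ and setting $\pi_a^{k+1}\propto\pi_a^ke^{z_a(q^{k+1})/\eta_k}$. Repeating the step also finds a worst-case model for the unregularized problem.

**Corollary 4.1.** *Let $\mathcal Q$ be nonempty, compact and tame, let $\pi^0>0$, and let the $\eta_k>0$ be bounded. Then $z(q^k)\to z(q^*)$, where $q^*$ minimizes $z(q)^\downarrow$ lexicographically over $\mathcal Q$. In particular, every cluster point of $q^k$ minimizes $\max_az_a(q)$.*

**The Entropic Proximal Point Method.** Consider $\min\{\phi(w):Aw=b,\ w\ge0\}$, where $\phi$ is convex and differentiable on $\mathbb R^m$ and $A$ has full row rank. Assume that there are a solution and a strictly positive feasible point. From $w^0>0$, with $c_k\ge\underline c>0$, the method computes

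$$w^{k+1}=\operatorname*{argmin}_{Aw=b,\ w\ge0}\Big\{\phi(w)+\frac1{c_k}\sum_j\Big(w_j\ln\frac{w_j}{w_j^k}-w_j\Big)\Big\}.$$

The iterates are positive. The multiplier $p^{k+1}$ of the equality constraints is determined by

$$w_j^{k+1}=w_j^ke^{-c_ks_j^{k+1}},\qquad s^{k+1}=\nabla\phi(w^{k+1})-A^\top p^{k+1}.$$

Iusem and Monteiro [10] proved that weighted averages of this dual sequence converge. The averaging can be removed, and $\phi$ need not be tame.

**Corollary 4.2.** *The sequence $(p^k,s^k)$ converges to a Karush–Kuhn–Tucker multiplier pair of the problem.*

Both corollaries are proved in Section B.

## 5 Function Classes and Uncertainty Models

**Objectives and constraints.** Every real-analytic convex function on $\mathbb R^n$ is weakly analytic, by the identity theorem. So is every function $h(Ax)+\langle a,x\rangle$ with $h$ finite and strictly convex. Theorem 3.2 thus covers convex quadratically constrained programs, convex polynomial programs, geometric programs in log-sum-exp form, and programs with logistic-loss constraints. Finite maxima add all convex piecewise linear functions.

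**Uncertainty sets.** Polyhedra and ellipsoids are tame, and finite intersections of tame sets are tame. Likelihood regions $\{q:\sum_i\hat q_i\ln q_i\ge\beta\}$ in a simplex are tame as well. On such a region the coordinates with $\hat q_i>0$ are bounded away from zero. Hence $-\ln$ can be replaced, below a small threshold, by a finite strictly convex extension without changing the region.

## 6 Conclusion

For the exponential and modified barrier methods, averaging is unnecessary on analytic convex programs and cannot be dropped on general $C^\infty$ convex programs.

The convergence theorem assumes exact solution of the subproblems and gives no rate. It also does not cover all semialgebraic data: the cone constraint function $\|x\|-t$, for example, is not weakly analytic. We leave these questions open.

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminary Estimates

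**The kernel.** The function $\omega$ is increasing. The inequality $-\ln(1-u)\ge u$ and Bernoulli's inequality give, on its domain,

$$\omega(t)\ge e^t\ge1+t,\qquad1/\omega(t)\ge1-t.\tag{2}$$

If $c_kt$ and $c_k\lambda$ lie in the domain, direct substitution gives

$$\frac{\omega(c_kt)}{\omega(c_k\lambda)}=\omega\big(c_k[\lambda](t-\lambda)\big),\qquad c_k[\lambda]:=\frac1{1/c_k-\sigma\lambda}\ge\frac1{1/\underline c+|\lambda|}.\tag{3}$$

For $a,c>0$, considering the two signs of $t$ in (2) gives

$$b=a\,\omega(ct)\quad\Longrightarrow\quad(b-a)t\ge\max\{a,b\}\,\frac{ct^2}{1+c|t|}.\tag{4}$$

The last fraction is nondecreasing in $c$. Finally, (2) gives

$$t\,\omega(-ct)\le\min\{t,1/c\}\qquad(t\ge0).\tag{5}$$

**Moving between sublevel sets.** The next lemma is the only place where tameness is used in proving Theorem 3.1.

**Lemma A.1.** *Let $g_1,\dots,g_m$ and $X$ be tame. Fix an index set $S$ and put $F(b)=\{x\in X:g_j(x)\le b_j,\ j\in S\}$. Let $b^k\to b$, with $F(b)$ and all $F(b^k)$ nonempty. Let $z^k\in X$ satisfy $\limsup g_j(z^k)\le b_j$ for $j\in S$. Then there is a constant $C$ such that, for each $\theta\in(0,1)$ and all large $k$, some $\tilde z^k\in F(b^k)$ satisfies*

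$$g_j(\tilde z^k)\le(1-\theta)g_j(z^k)+\theta C,\qquad j=1,\dots,m.$$

**Proof.** List the weakly analytic pieces $h_i$ of the function defining $X$ and of the $g_j$, $j\in S$. Then $F(b)=\{h_i\le\beta_i\ \forall i\}$ and $F(b^k)=\{h_i\le\beta_i^k\ \forall i\}$, where $\beta^k\to\beta$. Also $\limsup h_i(z^k)\le\beta_i$ for all $i$.

Let $E$ be the set of $i$ with $h_i\equiv\beta_i$ on $F(b)$. Averaging finitely many points gives $\bar z\in F(b)$ with $h_i(\bar z)<\beta_i$ for all $i\notin E$. Let $N$ be the linear span of $F(b)-\bar z$, and let $P$ be the orthogonal projection onto $N^\perp$. Each $h_i$ with $i\in E$ is constant on every segment of $F(b)$, so it is invariant under translations by $N$.

We claim that for any sequence $w^k$,

$$\limsup h_i(w^k)\le\beta_i\ \ \forall i\in E\quad\Longrightarrow\quad P(w^k-\bar z)\to0.\tag{6}$$

If $E$ is empty, then $\bar z$ is interior to $F(b)$ and $P=0$. Otherwise put $H(e)=\max_{i\in E}(h_i(\bar z+e)-\beta_i)$ for $e\in N^\perp$. This function is convex and $H(0)=0$. If $H(e)\le0$, then $\bar z+te\in F(b)$ for small $t>0$, so $e\in N$ and hence $e=0$. By compactness and convexity, $H$ is bounded below by a positive constant on each set $\{\|e\|\ge\varepsilon\}$. Invariance under $N$ now gives (6).

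Choose $w^k\in F(b^k)$ and define

$$e^k=P(w^k-\bar z)-(1-\theta)P(z^k-\bar z),\qquad\tilde z^k=(1-\theta)z^k+\theta\,(\bar z+e^k/\theta).$$

By (6), $e^k\to0$. Since $\tilde z^k-w^k\in N$, we have $h_i(\tilde z^k)=h_i(w^k)\le\beta_i^k$ for $i\in E$. For $i\notin E$, convexity and continuity give

$$\limsup h_i(\tilde z^k)\le(1-\theta)\beta_i+\theta h_i(\bar z)<\beta_i.$$

Thus $\tilde z^k\in F(b^k)$ for large $k$. Convexity of $g_j$ gives the stated bound with $C=1+\max_jg_j(\bar z)$. ∎

### A.2 Proof of Theorem 3.1

Write $g^*=g(x^*)$ and $(g^*)^\downarrow=(v_1,\dots,v_m)$. For an index set $S$, let

$$F_S=\{x\in X:\ g_j(x)\le g_j^*,\ j\in S\}.$$

This set contains $x^*$. Define the finite set

$$\Gamma=\Big\{\inf_{F_S}\max_{j\in B}g_j:\ S,B\subseteq\{1,\dots,m\},\ B\ne\emptyset\Big\}.$$

**Best responses to the remaining weights.** In the following lemma, $k$ may range over any infinite set of times.

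**Lemma A.2.** *Let $S$ be a proper subset of the indices, and let $z^k\in X$ satisfy $\limsup g_j(z^k)\le g_j^*$ for $j\in S$.*

*(a) Suppose that $g_j(x^k)\to g_j^*$ for $j\in S$. Let $\pi^k$ be the probability vector that vanishes on $S$ and is proportional to $\mu^k$ elsewhere. Then*

$$\limsup\langle\pi^k,g(x^k)\rangle\le\limsup\langle\pi^k,g(z^k)\rangle.$$

*(b) If $G$ is a convex combination of the $g_j$, or the maximum of some of them, then $\inf_{F_S}G\le\liminf G(z^k)$.*

**Proof.** For (a), apply Lemma A.1 with $b_j^k=g_j(x^k)$. Condition 1 gives $\langle\mu^k,g(x^k)\rangle\le\langle\mu^k,g(\tilde z^k)\rangle$, while $g_j(\tilde z^k)\le g_j(x^k)$ for $j\in S$. Hence

$$\langle\pi^k,g(x^k)\rangle\le\langle\pi^k,g(\tilde z^k)\rangle\le(1-\theta)\langle\pi^k,g(z^k)\rangle+\theta C.$$

For (b), apply Lemma A.1 with $b_j^k=g_j^*$ to get $\inf_{F_S}G\le(1-\theta)G(z^k)+\theta C$. In both cases let $k\to\infty$ and then $\theta\to0$. ∎

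**The induction.** At time $k$, rank the indices by decreasing $\mu_j^k$, breaking ties by index. Let $\pi^{k,r}$ be the probability vector that vanishes on the first $r-1$ indices and is proportional to $\mu^k$ elsewhere. It gives mass at least $1/m$ to the index of rank $r$. We prove, for $r=1,\dots,m$, that

$$\pi_j^{k,r}\min\big\{1,\ |g_j^*-v_r|+|y_j^k-v_r|+|y_j^{k+1}-v_r|\big\}\to0\quad\text{for every }j.\tag{$H_r$}$$

Every index has some rank at each time. These statements therefore imply $y^k\to g^*$, which proves the theorem.

Fix $r$ and assume $(H_i)$ for all $i<r$. Let $S^k$ be the set of the first $r-1$ indices at time $k$, and write

$$v=v_r,\qquad\pi^k=\pi^{k,r},\qquad u_k=\langle\pi^k,y^k\rangle.$$

The vector $g^*$ has finitely many entries. Thus, for large $k$, the index of rank $i<r$ has $g^*$-value exactly $v_i$. Consequently, for large $k$,

$$g_j^*\ge v_{r-1}\ \ (j\in S^k),\qquad g_j^*\le v\ \ (j\notin S^k).\tag{7}$$

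The induction hypothesis also gives

$$\sum_{j\in S^k}\big(|y_j^k-g_j^*|+|y_j^{k+1}-g_j^*|\big)\to0.\tag{8}$$

Call a subsequence *settled* if along it $S^k$ is a fixed set $S$ and $\pi^k$ converges to some $\bar\pi$. Every subsequence has a settled subsequence. By (8) and condition 3, Lemma A.2 applies along a settled subsequence, both with $z^k=x^{k+1}$ and with any constant $z^k\in F_S$. The constant choice gives

$$\limsup u_k\le\inf_{F_S}\langle\bar\pi,g\rangle\le\langle\bar\pi,g^*\rangle\le v.\tag{9}$$

In particular, $\limsup u_k\le v$ along the full sequence.

Call step $k$ an *exchange* if $S^{k+1}\ne S^k$, and *ordinary* otherwise. When $r=1$, all steps are ordinary.

**Step 1: exchanges.** If there are infinitely many exchanges, we claim that along them

$$\sum_j\pi_j^{k+1}|y_j^{k+1}-v|\to0,\qquad\text{and hence}\quad u_{k+1}\to v.\tag{10}$$

Apply (7) at times $k$ and $k+1$. Every $i\in S^k\setminus S^{k+1}$ has $g_i^*=v_{r-1}=v$, so $y_i^{k+1}=v+o(1)$ by (8). Choose one such $i$ for each exchange.

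Consider $j\notin S^k\cup S^{k+1}$ with $t:=y_i^{k+1}-y_j^{k+1}>0$. Put $c'=c_k[y_i^{k+1}]$, which is bounded away from zero. Since $i\notin S^{k+1}$, we have $\pi_j^{k+1}\le\mu_j^{k+1}/\mu_i^{k+1}$. Since $i\in S^k$, we have $\mu_j^k/\mu_i^k\le m\,\pi_j^{k,r-1}$. By (3) and (5),

$$\pi_j^{k+1}\,t\le\frac{\mu_j^k}{\mu_i^k}\,t\,\omega(-c't)\le m\,\pi_j^{k,r-1}\min\{t,1/c'\}.$$

The right side tends to zero by $(H_{r-1})$, because $t\le|y_j^{k+1}-v_{r-1}|+o(1)$.

It follows that $\sum_j\pi_j^{k+1}(v-y_j^{k+1})^+\to0$. The sum in (10) equals twice this quantity plus $u_{k+1}-v$. Since $\limsup u_{k+1}\le v$, the claim follows.

**Step 2: ordinary steps stall only at saddle values.** At an ordinary step, define $\lambda_k$ by

$$\omega(c_k\lambda_k)=\sum_j\pi_j^k\,\omega(c_ky_j^{k+1}).$$

It exists by the intermediate value theorem. By (3),

$$\pi_j^{k+1}=\pi_j^k\,\frac{\omega(c_ky_j^{k+1})}{\omega(c_k\lambda_k)}=\pi_j^k\,\omega\big(c_k[\lambda_k](y_j^{k+1}-\lambda_k)\big).\tag{11}$$

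Apply $\omega(t)\ge1+t$ to $\sum_j\pi_j^{k+1}=1$, and $1/\omega(t)\ge1-t$ to $\sum_j\pi_j^k=1$. This gives

$$M_k:=\langle\pi^k,y^{k+1}\rangle\le\lambda_k\le u_{k+1}.\tag{12}$$

Now consider an infinite set of ordinary steps along which $u_k\to u\in\mathbb R$ and $\limsup u_{k+1}\le u$. We claim that along this set

$$u_{k+1}\to u,\qquad(\pi_j^k+\pi_j^{k+1})\min\{1,|y_j^{k+1}-u|\}\to0\ \ \forall j,\qquad\text{and}\quad u\in\Gamma.\tag{13}$$

Lemma A.2(a) with $z^k=x^{k+1}$ gives $\limsup M_k\ge u$ along every settled subsequence. Hence $\liminf M_k\ge u$. By (12), the three quantities $M_k$, $\lambda_k$ and $u_{k+1}$ all tend to $u$. Therefore $c_k[\lambda_k]$ is bounded away from zero, and

$$\sum_j(\pi_j^{k+1}-\pi_j^k)(y_j^{k+1}-\lambda_k)=u_{k+1}-M_k\to0.$$

Applying (4) to each term, using (11), proves the second assertion of (13).

For the third, pass to a settled subsequence. Let $B$ be the support of $\bar\pi$ and let $G=\max_{j\in B}g_j$. Then $G(x^{k+1})\to u$, so Lemma A.2(b) gives $\inf_{F_S}G\le u$. By (9), $u\le\inf_{F_S}\langle\bar\pi,g\rangle\le\inf_{F_S}G$. Thus $u\in\Gamma$.

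**Step 3: $\limsup u_k=v$.** Suppose instead that $u_k\le a<v$ for all $k\ge k_0$. By Step 1 there are only finitely many exchanges. Increase $k_0$ so that $S^k=S$ for all $k\ge k_0$.

Since $a<v\le0$, the number $c_ka$ lies in the domain of $\omega$. By (12), $\lambda_k\le a$. For $j\notin S$, relations (11), (3) and (2) then give

$$\frac{\pi_j^{k+1}}{\pi_j^k}\ge\frac{\omega(c_ky_j^{k+1})}{\omega(c_ka)}\ge\exp\big(c_k[a](y_j^{k+1}-a)\big).$$

Taking logarithms and summing, we obtain

$$\sum_{i=k_0}^kc_i[a]\,(y_j^{i+1}-a)\le-\ln\pi_j^{k_0}.$$

Let $z^k$ be the average of the points $x^{i+1}$, $k_0\le i\le k$, with weights proportional to $c_i[a]$. The sum of these weights diverges by (3). Convexity and condition 3 give $\limsup g_j(z^k)\le a$ for $j\notin S$. Together with (8), they also give $\limsup g_j(z^k)\le g_j^*$ for $j\in S$.

By Lemma A.2(b), some $z\in F_S$ has $\max_{j\notin S}g_j(z)<v_r$. The first $r-1$ entries of $g(z)^\downarrow$ are then at most $v_1,\dots,v_{r-1}$ respectively, and its $r$-th entry is less than $v_r$. This contradicts the choice of $x^*$.

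**Step 4: $u_k\to v$.** Take $a<v$ with $a\notin\Gamma$. Suppose that $u_k\ge a>u_{k+1}$ for infinitely many $k$. By Step 1, all but finitely many of these steps are ordinary. Along a subsequence of them, $u_k\to u\in[a,v]$. By (13), $u_{k+1}\to u$ and $u\in\Gamma$. Since $u_{k+1}<a$, this forces $u=a$, a contradiction.

By Step 3, $u_k\ge a$ infinitely often, and hence for all large $k$. Since $\Gamma$ is finite, $a$ can be taken arbitrarily close to $v$.

**Step 5: proof of $(H_r)$.** Apply (10) to the exchanges and (13), with $u=v$, to the ordinary steps. This gives

$$\pi_j^k\min\{1,|y_j^k-v|\}\to0.\tag{14}$$

Along each settled subsequence, all the inequalities in (9) are now equalities. By (7), $g_j^*=v$ on the support of $\bar\pi$. Hence

$$\pi_j^k\,|g_j^*-v|\to0.\tag{15}$$

By (8), (14) and (15), each of the first $r$ indices at time $k$ satisfies

$$y_j^k=g_j^*+o(1).\tag{16}$$

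It remains to control $y^{k+1}$. Fix a settled subsequence and let $B$ be the support of $\bar\pi$. It suffices to show that $y_j^{k+1}\to v$ for $j\in B$.

Suppose that $y_j^{k+1}\ge v+\delta$ along a further subsequence, for some $j\in B$ and $\delta>0$. Since $g_j^*=v$, (16) shows that $j$ is eventually not among the first $r$ indices at time $k+1$. One of those $r$ indices, say $\ell$, lies outside $S^k$. By (7) and (16), $y_\ell^{k+1}\le v+o(1)<y_j^{k+1}$. Since $\omega$ is increasing,

$$\pi_j^{k+1}\ge\frac{\mu_j^{k+1}}{m\,\mu_\ell^{k+1}}\ge\frac{\mu_j^k}{m\,\mu_\ell^k}\ge\frac{\pi_j^k}m\to\frac{\bar\pi_j}m>0.$$

This contradicts (14) at time $k+1$. Thus $\limsup y_j^{k+1}\le v$ for every $j\in B$.

On the other hand, Lemma A.2(b) and equality in (9) give

$$\liminf\langle\bar\pi,y^{k+1}\rangle\ge\inf_{F_S}\langle\bar\pi,g\rangle=v.$$

Hence $y_j^{k+1}\to v$ for every $j\in B$. With (14) and (15), this proves $(H_r)$. ∎

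### A.3 Proof of Theorem 3.2

The first three steps are standard [20, 11, 16], and we include them for completeness.

**Existence of iterates.** The objective in (1) is closed, convex and finite at feasible points. Consider a ray in $X$ that starts at a solution of (P).

If some $g_j$ is unbounded above on the ray, its penalty grows superlinearly or becomes infinite, while every other term has an affine lower bound. Otherwise all $g_j$ are nonincreasing on the ray, so the ray is feasible. In that case $f$ grows at least linearly, because the solution set is bounded, and the penalties decrease at most logarithmically by (2).

In both cases the objective tends to $+\infty$. It has no direction of recession in $X$, so its minimum is attained.

**The best-response property.** Let $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$ and $d(\mu)=\inf_XL(\cdot,\mu)$. At $x^{k+1}$, the objective in (1) has the same directional derivatives as $L(\cdot,\mu^{k+1})$. By convexity, $x^{k+1}$ minimizes $L(\cdot,\mu^{k+1})$ over $X$. This is the first-order argument used in [14, Theorem 3.2]. For every $\nu\ge0$ it gives

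$$d(\nu)\le d(\mu^{k+1})+\langle\nu-\mu^{k+1},g(x^{k+1})\rangle.\tag{17}$$

**Objective values.** Let $\Phi(\mu)=\sum_j(\mu_j-\mu_j^*\ln\mu_j)$. This function is bounded below and has bounded sublevel sets. By (2), (17) and weak duality,

$$\Phi(\mu^k)-\Phi(\mu^{k+1})\ge c_k\langle\mu^*-\mu^{k+1},g(x^{k+1})\rangle\ge c_k\big(f^*-d(\mu^{k+1})\big)\ge0.$$

Hence $\mu^k$ is bounded and $d(\mu^k)\to f^*$. Taking $\nu=\mu^k$ in (17) and using (4), we get

$$\sum_j\mu_j^{k+1}\frac{\underline c\,g_j(x^{k+1})^2}{1+\underline c\,|g_j(x^{k+1})|}\le d(\mu^{k+1})-d(\mu^k)\to0.$$

Consider separately the cases $|g_j|\le\varepsilon$ and $|g_j|>\varepsilon$. Since $\mu^k$ is bounded, we obtain $\mu_j^kg_j(x^k)\to0$. Therefore

$$f(x^k)=d(\mu^k)-\langle\mu^k,g(x^k)\rangle\to f^*.$$

**Constraint values.** Put $g_0=f-f^*$, $\mu_0^k=1$ and $y_0^k=0$. For $j\ge1$, put $y_j^k=g_j(x^k)$. Conditions 1–3 of Theorem 3.1 hold for these $m+1$ functions and all $k\ge1$.

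The function $\max_{0\le j\le m}g_j$ is nonnegative on $X$ and vanishes exactly on the solution set. Hence the lexicographic minimizers of $(g_0,\dots,g_m)^\downarrow$ over $X$ are exactly the centers. Theorem 3.1 gives $g(x^k)\to g(x^*)$.

The same maximum has one nonempty bounded sublevel set in $X$, so all its sublevel sets in $X$ are bounded [18, Section 8]. Thus $x^k$ is bounded, and its cluster points are centers by continuity.

**Uniqueness.** The preceding limit holds for every center, so all centers have the same vector $g$. A point on a segment between two centers is a solution whose constraint values are no larger. By lexicographic minimality they are equal. Thus $f$ and all $g_j$ are constant on the segment.

If these functions are weakly analytic and $X=\mathbb R^n$, two distinct centers would give a whole line of solutions. This contradicts the boundedness of the solution set. ∎

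### A.4 Proof of Theorem 3.3

**The objective near the solution set.** By (2), $\omega(\frac14)\,\omega(-\frac34)\le\frac43\cdot\frac47<1$. Define the positive constants

$$\alpha=-\tfrac12\ln\big(\omega(\tfrac14)\,\omega(-\tfrac34)\big),\qquad\beta=\tfrac14\ln\big(\omega(\tfrac14)/\omega(-\tfrac34)\big).$$

For $t>0$ let

$$\xi(t)=-\ln\omega(-t),\qquad\tau(t)=\tfrac12\big(\xi(t)+1/\xi(t)\big).$$

The function $\xi$ is increasing and extends analytically through 0, with $\xi(0)=0$ and $\xi'(0)=1$. Thus, as $t\downarrow0$, we have $\tau\sim1/(2t)$ and $\tau'\to-\infty$, and every derivative of $\tau$ is bounded by a power of $\tau$.

Set $f_0(x)=0$ for $x_1\le0$. For $x_1>0$, writing $\tau=\tau(x_1)$, set

$$f_0(x)=\int_0^{x_1}e^{-\tau(t)}dt+e^{-2\tau}\big(x_2-\cos(\pi\tau^2)\big)^2+\frac{\sinh\beta}2\,e^{-\alpha\tau^2}(1-x_2^2).$$

All derivatives tend to zero as $x_1\downarrow0$, locally uniformly in $x_2$. Hence $f_0\in C^\infty(\mathbb R^2)$. For some constant $C$, uniformly in $|x_2|\le2$,

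$$\begin{aligned}\partial_{11}f_0&=-\tau'e^{-\tau}+O(\tau^Ce^{-2\tau}),\\\partial_{22}f_0&=2e^{-2\tau}-e^{-\alpha\tau^2}\sinh\beta,\\\partial_{12}f_0&=O(\tau^Ce^{-2\tau}).\end{aligned}$$

For small $x_1>0$ it follows that $\partial_{11}f_0\ge e^{-\tau}$, $\partial_{22}f_0\ge e^{-2\tau}$ and $(\partial_{12}f_0)^2<e^{-3\tau}$. So the Hessian of $f_0$ is positive semidefinite on $(-\infty,\delta]\times[-2,2]$ for some $\delta>0$.

**Extension to the plane.** Let $Q(x)=x_1^2/\delta^2+x_2^2/4$. Choose a smooth function $\chi$ that equals 1 on $(-\infty,\frac34]$ and 0 on $[1,\infty)$. Choose a smooth convex function $\Theta$ that vanishes on $(-\infty,\frac12]$ and has $\Theta'>0$ on $(\frac12,\infty)$. Put

$$f=\chi(Q)f_0+K\,\Theta(Q),\qquad K>0.$$

The Hessian of $f$ is positive semidefinite where $Q\le\frac34$ or $Q\ge1$. On the compact region in between, the Hessian of $\Theta(Q)$ is uniformly positive definite. Thus $f$ is convex for large $K$, and $f=f_0$ where $Q\le\frac12$.

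The feasible set is $\{x_1\ge0,\ |x_2|\le\frac12\}$, and $(1,0)$ is strictly feasible. On this set, $f=0$ when $x_1=0$, and $f>0$ for small $x_1>0$. By convexity, $f>0$ at all feasible points with $x_1>0$. The solution set is therefore $\{0\}\times[-\frac12,\frac12]$.

**The iterates.** For large $k$, define $x^k$ and $\mu^k$ by

$$\xi(x_1^k)=\sqrt k-\sqrt{k-1},\qquad x_2^k=(-1)^k,$$

$$\mu^k=\Big(e^{-\sqrt k},\ e^{-\alpha k+\beta(-1)^k},\ e^{-\alpha k-\beta(-1)^k}\Big).$$

Then $\tau(x_1^k)=\sqrt k$ and $x_1^k\to0$. Choose $k_0$ so that $Q(x^k)<\frac12$ for all $k\ge k_0$.

The pair $(g_2,g_3)(x^k)$ equals $(\frac14,-\frac34)$ for even $k$ and $(-\frac34,\frac14)$ for odd $k$. Moreover, $e^{-\alpha+2\beta}=\omega(\frac14)$ and $e^{-\alpha-2\beta}=\omega(-\frac34)$. Together with the definition of $\xi$, this gives

$$\mu_j^k=\mu_j^{k-1}\,\omega\big(g_j(x^k)\big),\qquad j=1,2,3.$$

At $x^k$, both $x_2-\cos(\pi\tau^2)$ and $1-x_2^2$ vanish. Hence

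$$\nabla f(x^k)=\big(e^{-\sqrt k},\ -(-1)^ke^{-\alpha k}\sinh\beta\big)=-\sum_j\mu_j^k\nabla g_j.$$

So $x^k$ is a stationary point of the objective in (1) with weights $\mu^{k-1}$. That objective is strictly convex on its domain, because $\Psi$ is strictly convex and $\nabla g_1,\nabla g_2$ span $\mathbb R^2$. Thus $x^k$ is its unique minimizer.

Started from $\mu^{k_0}$, the method therefore generates exactly the points $x^k$, $k>k_0$. Each has $\max_jg_j(x^k)=\frac14$, and their cluster points are $(0,\pm1)$. ∎

## B Proofs for the Applications

### B.1 Proof of Corollary 4.1

The point $q^*$ exists by compactness. Apply Theorem 3.1 with $\sigma=0$, $X=\mathcal Q$, $c_k=1/\eta_k$ and

$$g_a=z_a-\max_{a'}z_{a'}(q^*),\qquad y^k=g(q^k).$$

Define $\mu^0=\pi^0$ and $\mu_a^{k+1}=\mu_a^ke^{c_ky_a^{k+1}}$. Then $\mu^k$ is proportional to $\pi^k$, and conditions 2 and 3 hold by construction. Condition 1 follows from the first-order argument in Section A.3. ∎

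### B.2 Proof of Corollary 4.2

For every feasible $w$, convexity gives

$$\phi(w)\ge\phi(w^{k+1})+\langle s^{k+1},w-w^{k+1}\rangle.$$

This is (17), with $-\phi$, $w^k$ and $-s^k$ in place of $d$, $\mu^k$ and $g(x^k)$. The computation following (17) therefore applies, with any solution in place of $\mu^*$. It shows that $w^k$ is bounded, that $\phi(w^k)$ tends to the optimal value, and that $\langle w^k,s^k\rangle\to0$.

Let $w^*$ be a cluster point of $w^k$. It is a solution, so the corresponding potential $\Phi(w^k)$ decreases to $\Phi(w^*)$. Since $w^*$ is the unique minimizer of $\Phi$ on the nonnegative orthant, $w^k\to w^*$.

Put $a=\nabla\phi(w^*)$ and define the affine functions

$$g_0(p)=\langle a,w^*\rangle-\langle b,p\rangle,\qquad g_j(p)=(A^\top p)_j-a_j\quad(j=1,\dots,m).$$

The set on which all of them are nonpositive is the set of Karush–Kuhn–Tucker multipliers of the equality constraints. It is nonempty because the constraints are linear. It is compact because a strictly positive feasible point exists and $A$ has full row rank. Hence $(g_0,\dots,g_m)^\downarrow$ has a lexicographic minimizer $p^*$, and $p^*$ lies in this set.

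Apply Theorem 3.1 on the whole space, with $\sigma=0$, $\mu^k=(1,w^k)$ and $y^k=(0,-s^k)$. Since $Aw^k=b$ for $k\ge1$, the function $\langle\mu^k,g(\cdot)\rangle$ is constant, so condition 1 holds. Condition 2 is the update of $w^k$. Condition 3 holds because $\nabla\phi(w^k)\to a$ and

$$g_0(p^k)=\langle a,w^*\rangle-\langle\nabla\phi(w^k),w^k\rangle+\langle s^k,w^k\rangle\to0.$$

Thus $A^\top p^k\to A^\top p^*$. It follows that $p^k\to p^*$ and $s^k\to a-A^\top p^*$. ∎
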